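# A rate dichotomy for the Jacobi-Proximal ADMM with predetermined parameters on quadratic programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choi and Choi [1] proved that the Jacobi-Proximal Alternating Direction Method of Multipliers converges linearly for strongly convex smooth costs. We study how far the dependence of the rate on the condition number $\kappa$ can be improved, for a fixed constraint matrix of full row rank. The penalty, the damping parameter and the proximal matrices may change at every iteration, following any schedule chosen without seeing the costs. The answer is governed by a connectivity number $\omega$ of the blocks. If $\omega\ge2$, every schedule needs order $\sqrt\kappa$ iterations to halve the worst-case error, already on quadratic costs, and constant parameters attain this order on all strongly convex smooth costs. If $\omega=1$, a periodic schedule halves the error on all quadratic costs in $(\log\kappa)^{O(1)}$ iterations, and order $\log\kappa$ iterations are necessary. The constants depend only on the constraint matrices.

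## 1 Introduction

This paper concerns the $N$-block problem

$$\min_{x_1,\dots,x_N}\ \sum_{i=1}^N f_i(x_i)\qquad\text{subject to}\qquad \sum_{i=1}^N A_ix_i=c, \tag{1.1}$$

with $N\ge 2$, $A_i\in\mathbb R^{m\times n_i}$ and $c\in\mathbb R^m$. Each $f_i$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient. We write $\kappa=L/\mu$.

The Jacobi-Proximal ADMM of He, Xu and Yuan [2] and Deng et al. [3] treats the blocks of (1.1) in parallel. We allow all of its parameters to depend on the iteration.

**Algorithm 1** (Jacobi-Proximal ADMM). Given $x^0$ and $\lambda^0$, compute for $k=0,1,\dots$

$$x_i^{k+1}=\arg\min_{x_i}\Big\{f_i(x_i)+\frac{\rho_k}{2}\Big\|A_ix_i+\sum_{j\ne i}A_jx_j^k-c-\frac{\lambda^k}{\rho_k}\Big\|^2+\frac12(x_i-x_i^k)^TP_i^k(x_i-x_i^k)\Big\},$$

$$\lambda^{k+1}=\lambda^k-\gamma_k\rho_k\Big(\sum_{i=1}^NA_ix_i^{k+1}-c\Big).$$

For suitable constant parameters, Choi and Choi [1] showed that a Lyapunov function contracts by a factor $\sigma<1$. In their notation $\sigma\ge1-2\gamma\rho sc_A^2$, and their restriction on $s$ forces $\rho s=O(1/\kappa)$. The number of iterations they guarantee for halving the error is therefore at least of order $\kappa$. Their experiments show that the actual speed depends strongly on the parameters. This raises the question of what the best parameters can achieve for given $A_1,\dots,A_N$.

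We show that the answer depends on how many dimensions the blocks share. For $I\subset\{1,\dots,N\}$ let $V_I=\sum_{i\in I}\operatorname{range}A_i$, and define

$$\nu(I)=\dim(V_I\cap V_{I^c}),\qquad \omega=\max_{i\ne j}\ \min\{\nu(I): i\in I,\ j\notin I\}. \tag{1.2}$$

Thus $\omega\le1$ means that any two blocks are separated by a partition whose sides exchange at most one scalar. On quadratic costs, the best predetermined parameters need polylogarithmically many iterations if $\omega=1$, and order $\sqrt\kappa$ iterations if $\omega\ge2$. No intermediate power of $\kappa$ occurs. Table 1 compares this with earlier bounds.

| Ref. | Parameters | Constraint | Costs | Iterations per halving |
|---|---|---|---|---|
| [1] | constant | any | SC | upper bound, at best $O(\kappa)$ |
| [4, 5, 6], two-block ADMM | constant | special, for the lower bound | one SC cost | $\Theta(\sqrt\kappa)$ |
| [7], proximal oracles | adaptive | consensus, dimension growing with $\kappa$ | SC | $\Omega(\sqrt\kappa)$ |
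| This work | predetermined | every fixed one with $\omega\ge2$ | SC or quadratic | $\Theta(\sqrt\kappa)$ |
| This work | predetermined | every fixed one with $\omega=1$ | quadratic | $\Omega(\log\kappa)$ and $(\log\kappa)^{O(1)}$ |

**Table 1** Dependence on $\kappa$. SC stands for strongly convex and smooth.

### 1.1 Related works

For two-block ADMM with a tuned constant penalty, the order $\sqrt\kappa$ was obtained by Deng and Yin [4] and by Giselsson and Boyd [5]. Quadratic examples show that it is tight for constant parameters [5, 6]. Such examples do not settle the case of variable parameters. Indeed, for two commuting matrices, cyclic parameters make the dependence logarithmic, as in the classical theory of alternating direction methods [8, 9].

Lower bounds for proximal oracles, such as those of Woodworth and Srebro [7], allow adaptive algorithms. They use a dimension that grows with the number of iterations, so they do not apply to a fixed constraint. Arjevani and Shamir [10] obtained dimension-free bounds for oblivious methods by viewing the iterates as polynomials in a parameter of the instance. We follow their idea. Here the iterates are rational functions, whose poles the proximal matrices can move. We handle this by averaging a Green function, a device from rational approximation [11, 12]. The reduction from a general constraint adapts Tutte's linking theorem [13].

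Our fast schedule imitates Spingarn's form [14] of Douglas–Rachford splitting. Its metrics are matched along a tree, like the reflection-free ports of wave digital filters [15]. The scalar penalty is handled by the layering idea of Vavasis and Ye [16]. In a related direction, Cole et al. [17] gave a first-order method for linear programming whose running time is polynomial in parameters of the constraint matrix and polylogarithmic in the remaining data.

### 1.2 Contribution

We prove a lower bound of order $\sqrt\kappa$ for every fixed constraint with $\omega\ge2$ and for arbitrary predetermined penalties, damping parameters and proximal matrices. We also prove that, on quadratic costs, this bound fails for every constraint with $\omega=1$, whatever the dimensions of the blocks. To our knowledge, no such classification was known. The $O(\sqrt\kappa)$ bound for constant parameters follows by the argument of [4] and is included for completeness.

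### 1.3 Organization

Section 2 states the theorem and Section 3 proves it. Section 4 computes $\omega$ for the two models tested in [1] and for couplings along a graph.

## 2 Statement of the main result

Let $n=\sum_in_i$, $A=[A_1\ \cdots\ A_N]$ and $V_i=\operatorname{range}A_i$. For $M\succeq0$ we write $\|z\|_M^2=z^TMz$.

**Assumption 2.1.** The matrix $A$ has full row rank, and no $A_i$ is zero.

Let $\mathcal F$ be the class of problems (1.1) with these matrices and with $\mu$-strongly convex, $L$-smooth costs. Let $\mathcal Q\subset\mathcal F$ be the subclass with quadratic costs. Each problem in $\mathcal F$ has a unique KKT point $u^*=(x^*,\lambda^*)$.

**Assumption 2.2.** The *schedule* $\mathcal S=(\rho_k,\gamma_k,P_1^k,\dots,P_N^k)_{k\ge0}$ may depend on $A_1,\dots,A_N$, $\mu$ and $L$, but not on the costs or the iterates. It has $\rho_k,\gamma_k>0$ and symmetric matrices $P_i^k$ with

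$$D_i^k:=\rho_kA_i^TA_i+P_i^k\succeq0 .$$

In particular, indefinite proximal matrices and values $\gamma_k\ge2$ are allowed. We call an iteration *safe* if

$$\gamma_k\le1\qquad\text{and}\qquad P_i^k\succeq N\rho_kA_i^TA_i\quad\text{for all } i,$$

and a schedule safe if all its iterations are. When the $A_i$ are injective, a safe iteration satisfies the condition $P_i\succ\rho(\frac N{2-\gamma}-1)A_i^TA_i$ of [3], on which [1] builds.

For $u=(x,\lambda)$ put $|u|^2=\sqrt{\mu L}\,\|x\|^2+\|\lambda\|^2/\sqrt{\mu L}$. For a class $\mathcal C$ define

$$\operatorname{err}_k(\mathcal S,\mathcal C)=\sup\frac{|u^k-u^*|}{|u^0-u^*|},$$

the supremum being over all problems in $\mathcal C$ and all $u^0\ne u^*$.

**Theorem 2.3.** *Under Assumptions 2.1 and 2.2, there are constants $C$ and $\kappa_0$, depending only on $A_1,\dots,A_N$, such that the following holds for $\kappa\ge\kappa_0$.*

*(a) Let $\omega\ge2$. Every schedule satisfies*

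$$\operatorname{err}_k(\mathcal S,\mathcal F)\ge\operatorname{err}_k(\mathcal S,\mathcal Q)\ge e^{-Ck/\sqrt\kappa}\qquad\text{for all }k\ge0. \tag{2.1}$$

*A constant safe schedule satisfies*

$$\operatorname{err}_k(\mathcal S,\mathcal F)\le Ce^{-k/(C\sqrt\kappa)}\qquad\text{for all }k\ge0. \tag{2.2}$$

*(b) Let $\omega=1$. Every schedule satisfies*

$$\operatorname{err}_k(\mathcal S,\mathcal Q)\ge e^{-Ck/\log\kappa}\qquad\text{for all }k\ge0. \tag{2.3}$$

*A safe schedule of period $K\le(\log\kappa)^C$ satisfies*

$$\operatorname{err}_{jK}(\mathcal S,\mathcal Q)\le2^{-j}\qquad\text{for all }j\ge0. \tag{2.4}$$

**Remark 2.4.** In the remaining case $\omega=0$, the constraint determines each $A_ix_i$, and (1.1) splits into $N$ unrelated problems.

**Remark 2.5.** The bound (2.4) is proved only for quadratic costs and only at the ends of periods. Its schedule uses extreme parameter values and is not meant for practice. It shows that $\omega\ge2$ is exactly the condition under which (2.1) holds on $\mathcal Q$.

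## 3 Proof of the main result

Throughout, $C$ and the constants in $O(\cdot)$ depend only on $A_1,\dots,A_N$ and may change from line to line, and $\kappa$ is large. Multiplying $f_i$, $\lambda^k$, $\rho_k$ and $P_i^k$ by a common factor, we assume $\mu L=1$. Then $|\cdot|$ is the Euclidean norm and $L=1/\mu=\sqrt\kappa$.

A problem in $\mathcal Q$ has a block-diagonal Hessian $H$ with $\mu I\preceq H\preceq LI$. We call such an $H$ *admissible*. Writing $(x,\lambda)$ for the error and $D=\operatorname{diag}(D_i)$, one iteration is the linear map

$$x^+=(H+D)^{-1}\big(Dx+A^T\lambda-\rho A^TAx\big),\qquad \lambda^+=\lambda-\gamma\rho Ax^+. \tag{3.1}$$

Hence $\operatorname{err}_k(\mathcal S,\mathcal Q)$ is the largest norm, over admissible $H$, of the product of the first $k$ maps (3.1).

We begin with the lower bounds. The idea is to rotate the Hessian of one block through a complex angle until the KKT system becomes singular.

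Let the columns of $Z$ be an orthonormal basis of $\ker A$. Put $e_\theta=(\cos\frac\theta2,\sin\frac\theta2)^T$ and $\chi=\frac12(1,-\mathrm i)^T$. Given $Y_1\in\mathbb R^{n_1\times2}$ with $\|Y_1\|\le1$, define for complex $z\ne0$

$$H_1(z)=\mu I+(L-\mu)\,Y_1\Big(\tfrac12I+z\chi\chi^T+z^{-1}\bar\chi\bar\chi^T\Big)Y_1^T. \tag{3.2}$$

For $z=e^{\mathrm i\theta}$ the bracket equals $e_\theta e_\theta^T$, so $H_1(z)$ is real and lies between $\mu I$ and $LI$. For $|p|<1$ let $\mathcal B_p(z)=(z-p)/(1-\bar pz)$.

**Lemma 3.1.** *Given a schedule and $Y_1$, there are points $p_0,p_1,\dots$ in the open unit disc with the following property. Let $\mu I\preceq H_l\preceq LI$ for $l\ge2$, and put $H(z)=\operatorname{diag}(H_1(z),H_2,\dots,H_N)$. If $0<|z_0|<1$ and $\det(Z^TH(z_0)Z)=0$, then*

$$\operatorname{err}_k(\mathcal S,\mathcal Q)\ge\prod_{j<k}|\mathcal B_{p_j}(z_0)|.$$

*If the second column of $Y_1$ is zero, the $p_j$ are real.*

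*Proof.* The coefficients of $z$ and $z^{-1}$ in (3.2) have rank at most one. So every minor of $H_1(z)+D_1^j$ is a linear combination of $1$, $z$ and $z^{-1}$. The determinant is positive on the unit circle, and therefore equals $a_j(z-p_j)(z^{-1}-\bar p_j)$ with $a_j>0$ and $|p_j|<1$. If the second column of $Y_1$ is zero, then $H_1(z)=H_1(1/z)$, so $p_j$ is real.

The function

$$\mathcal B_{p_j}(z)\,(H_1(z)+D_1^j)^{-1}=\frac{z\operatorname{adj}(H_1(z)+D_1^j)}{a_j(1-\bar p_jz)^2}$$

is holomorphic near the closed disc. Let $M(z)$ be the product of the first $k$ maps (3.1) with $H=H(z)$. The $j$th map is affine in $(H_1(z)+D_1^j)^{-1}$, so $M(z)\prod_{j<k}\mathcal B_{p_j}(z)$ is holomorphic near the closed disc too. Its norm is at most $\operatorname{err}_k(\mathcal S,\mathcal Q)$ on the circle, and hence at $z_0$ by the maximum principle.

We may assume $z_0\ne p_j$ for $j<k$. By hypothesis there are complex vectors $x\ne0$ and $\lambda$ with $Ax=0$ and $H(z_0)x=A^T\lambda$. Each of the maps (3.1) fixes $(x,\lambda)$. Thus $\|M(z_0)\|\ge1$, which proves the claim. ∎

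The points $p_j$ do not depend on $H_2,\dots,H_N$. When $\omega\ge2$, a second block can move $z_0$ all the way around the circle. The next lemma provides the link between the two blocks. Subscripts denote row blocks.

**Lemma 3.2.** *Suppose that $\nu(I)\ge2$ whenever $1\in I$ and $2\notin I$. Then there are $X,Y\in\mathbb R^{n\times2}$ with $AX=0$ and $Z^TY=0$ such that $X_1^TY_1$ is invertible and $X_l^TY_l=0$ for $l\ge3$.*

*Proof.* We use Edmonds' theorem [18]: two matroids on a finite set $E$, with rank functions $r_1$ and $r_2$, have a common independent set of size $\min_{F\subset E}\big(r_1(F)+r_2(E\setminus F)\big)$.

For each $l\ge3$ choose $2\dim V_l-1$ vectors in $V_l$, any $\dim V_l$ of which span $V_l$. Let $E$ be the disjoint union of these families. For $s=1,2$ let $r_s(F)=\dim(V_s+\operatorname{span}F)-\dim V_s$.

Given $F$, let $I$ consist of $1$ and of those $l\ge3$ for which $F$ contains at least $\dim V_l$ vectors of the $l$th family. Then $V_I\subset V_1+\operatorname{span}F$ and $V_{I^c}\subset V_2+\operatorname{span}(E\setminus F)$. Since $\dim V_I+\dim V_{I^c}=m+\nu(I)$, we get

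$$r_1(F)+r_2(E\setminus F)\ge m+2-\dim V_1-\dim V_2 .$$

So some subset of $E$ spans a subspace $U$ of at least this dimension with $U\cap V_1=U\cap V_2=0$. The images of $V_1$ and $V_2$ in $\mathbb R^m/U$ then meet in dimension at least two.

Choose $b,b'\in V_1\cap(V_2+U)$ that are independent modulo $U$. Since $U$ is spanned by vectors of the spaces $V_l$ with $l\ge3$, there is $X$ with $AX=0$ and $A_1X_1=[b\ b']$ such that the columns of $A_lX_l$ lie in $U$ for $l\ge3$. Choose $\Lambda\in\mathbb R^{m\times2}$ with columns orthogonal to $U$ and $[b\ b']^T\Lambda=I$. Then $Y=A^T\Lambda$ has the required properties. ∎

**Proposition 3.3.** *If $\omega\ge2$, then (2.1) holds.*

*Proof.* Relabel the blocks so that Lemma 3.2 applies, and scale $Y$ so that $\|Y\|\le1$. Put $t=\kappa-1$. Take $H_1=H_1(e^{\mathrm i\theta})$ and

$$H_2=\mu(I+tY_2e_\varphi e_\varphi^TY_2^T),\qquad H_l=\mu(I+tY_lY_l^T)\quad(l\ge3).$$

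Set $G_l=Z_l^TY_l$, $B=I+t\sum_{l\ge3}G_lG_l^T$ and $F=[G_1e_\theta\ \ G_2e_\varphi]$. Then $Z^THZ=\mu(B+tFF^T)$. Up to a positive factor independent of $\theta$ and $\varphi$, its determinant is

$$\Delta(\theta,\varphi)=\det\big(t^{-1}I_2+F^TB^{-1}F\big)>0 .$$

Let $Q$ be the orthogonal projector onto $\bigcap_{l\ge3}\ker G_l^T$, so that $B^{-1}=Q+O(1/\kappa)$. From $\sum_lG_l=Z^TY=0$ we get $QG_2=-QG_1$. Write $X=Z\hat X$. Then $Q\hat X=\hat X$, and $\hat X^TQG_1=X_1^TY_1$ is invertible. Hence $\Delta_0:=\det(G_1^TQG_1)>0$, and uniformly in $\theta$ and $\varphi$,

$$\Delta=\Delta_0\det[e_\theta\ e_\varphi]^2+O(1/\kappa)=\tfrac12\Delta_0\big(1-\cos(\theta-\varphi)\big)+O(1/\kappa).$$

In the variable $z=e^{\mathrm i\theta}$, the function $\Delta$ is a combination of $1$, $z$ and $z^{-1}$. Taking Fourier coefficients gives

$$\frac{2\Delta}{\Delta_0}=\alpha-\frac12\big(\bar\beta z+\beta z^{-1}\big),\qquad \alpha=1+O(1/\kappa),\quad\beta=e^{\mathrm i\varphi}+O(1/\kappa),$$

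where $\alpha$ and $\beta$ are continuous in $\varphi$ and $\alpha>|\beta|$. This expression vanishes at $z_0=re^{\mathrm i\psi}$, where $\psi=\arg\beta$, $0<r<1$ and $r+1/r=2\alpha/|\beta|$. In particular,

$$1-r\le\eta:=C\kappa^{-1/2}\le\tfrac14 .$$

The curve $\varphi\mapsto\beta$ winds once around the origin, so every value of $\psi$ occurs.

For $|p|<1$ we have

$$\log\frac1{|\mathcal B_p(z_0)|}=\frac12\log\Big(1+\frac{(1-r^2)(1-|p|^2)}{|z_0-p|^2}\Big). \tag{3.3}$$

If $1-|p|\ge2\eta$, then $|z_0-p|\ge\frac12|e^{\mathrm i\psi}-p|$. So (3.3) is at most $4\eta(1-|p|^2)/|e^{\mathrm i\psi}-p|^2$, whose mean over $\psi$ is $4\eta$.

If $1-|p|<2\eta$, let $s=\psi-\arg p\in[-\pi,\pi]$. Then $|z_0-p|^2\ge4r|p|\sin^2\frac s2\ge s^2/\pi^2$. So (3.3) is at most $\frac12\log(1+9\pi^2\eta^2/s^2)$. The mean of this is at most $5\eta$, because $\int_{\mathbb R}\log(1+a^2/s^2)\,ds=2\pi a$ for $a>0$.

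Take logarithms in Lemma 3.1, insert these majorants and average over $\psi$. This gives $\operatorname{err}_k(\mathcal S,\mathcal Q)\ge e^{-5\eta k}$. ∎

**Proposition 3.4.** *If $\omega=1$, then (2.3) holds.*

*Proof.* After relabelling, there is a nonzero $b\in V_1\cap V_{\{2,\dots,N\}}$. Scale it so that $v=A_1^Tb$ is a unit vector. Take $Y_1=[v\ 0]$ and $H_l=sI$ for $l\ge2$, with $\mu\le s\le L$. Then $H_1(z)=\mu I+(L-\mu)\frac{(1+z)^2}{4z}vv^T$. Define

$$h(s)=\min\Big\{\mu\|x_1\|^2+s\sum_{l\ge2}\|x_l\|^2:\ Ax=0,\ v^Tx_1=1\Big\}.$$

This problem is feasible by the choice of $b$. On $\ker A$ we have $v^Tx_1=-\sum_{l\ge2}b^TA_lx_l$. Hence $s/C\le h(s)\le Cs$, and $h$ is continuous.

The optimality condition of the minimizer shows that $Z^TH(z_0)Z$ is singular when $(L-\mu)\frac{(1+z_0)^2}{4z_0}=-h(s)$. This holds for the point $z_0\in(-1,0)$ given by

$$\zeta:=\frac{1+z_0}{1-z_0}=\Big(\frac{h(s)}{h(s)+L-\mu}\Big)^{1/2}.$$

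As $s$ varies, $\zeta$ covers $[C\kappa^{-1/2},1/C]$. With $\zeta_j=(1+p_j)/(1-p_j)>0$, Lemma 3.1 reads

$$\log\frac1{\operatorname{err}_k(\mathcal S,\mathcal Q)}\le\sum_{j<k}\log\Big|\frac{\zeta+\zeta_j}{\zeta-\zeta_j}\Big|.$$

Each summand is nonnegative and has integral $\pi^2/2$ over $(0,\infty)$ with respect to $d\zeta/\zeta$. Integrating over $[C\kappa^{-1/2},1/C]$ proves (2.3). ∎

We turn to the upper bounds, starting with constant parameters.

**Lemma 3.5.** *The safe schedule $\rho=\gamma=1$, $P_i=\tau I-A_i^TA_i$ with $\tau=(N+1)\|A\|^2$ satisfies (2.2).*

*Proof.* Let $G=\tau I-A^TA\succ0$ and $\phi_k=\|x^k-x^*\|_G^2+\|\lambda^k-\lambda^*\|^2$. Write $f=\sum_if_i$, $(x,\lambda)=u^{k+1}-u^*$, $(\Delta x,\Delta\lambda)=u^{k+1}-u^k$ and $g=\nabla f(x^{k+1})-\nabla f(x^*)$. The iteration gives $g-A^T\lambda=-G\Delta x$ and $Ax=-\Delta\lambda$. Therefore

$$\phi_k=\phi_{k+1}+\|\Delta x\|_G^2+\|\Delta\lambda\|^2+2\langle g,x\rangle .$$

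Strong convexity and cocoercivity give $2\langle g,x\rangle\ge\kappa^{-1/2}(\|x\|^2+\|g\|^2)$. Full row rank gives $\|\lambda\|\le C(\|g\|+\|\Delta x\|_G)$. Thus $\phi_k\ge(1+\frac1{C\sqrt\kappa})\phi_{k+1}$. ∎

It remains to prove (2.4). **From now on $\omega=1$, and until the last step of the proof each $A_i$ is injective.** We first find polylogarithmically many metrics such that, for any admissible $H$, one of them makes Douglas–Rachford splitting contract by a fixed factor. We then imitate that splitting with safe iterations.

The function $\nu(I)=\dim V_I+\dim V_{I^c}-m$ is symmetric and submodular. Every such function has a Gomory–Hu tree [19, 20]. This is a tree on $\{1,\dots,N\}$ in which deleting any edge $ij$ leaves a partition that minimizes $\nu$ among those separating $i$ from $j$. Here all these partitions have $\nu\le1$.

Root the tree, and let $I_j$ consist of $j$ and its descendants. Delete the edge above $j$ whenever $\nu(I_j)=0$. This leaves a rooted forest, to which the words root and child now refer. Name each remaining edge by its lower endpoint $j$, and let $b_j$ span $V_{I_j}\cap V_{I_j^c}$.

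Every $x\in\ker A$ determines numbers $\xi_j$ through $\sum_{l\in I_j}A_lx_l=\xi_jb_j$, and for each edge $j$ some $x\in\ker A$ has $\xi_j=1$. Moreover,

$$A_ix_i=\xi_ib_i-\sum_{j\text{ child of }i}\xi_jb_j=:B_i\,\xi_{E(i)}. \tag{3.4}$$

Here $E(i)$ is the set of edges at $i$, and the term $\xi_ib_i$ is absent at a root. Let $\Xi_i=\{\zeta\in\mathbb R^{E(i)}:B_i\zeta\in V_i\}$, and define $R_i:\Xi_i\to\mathbb R^{n_i}$ by $A_iR_i\zeta=B_i\zeta$.

Let $\mathcal G_i$ contain one unit vector of $\Xi_i$ for each minimal nonempty support. By the conformal decomposition theorem [21], each $\zeta\in\Xi_i$ is a sum $\sum_{g\in\mathcal G_i}\beta_gg$ in which no two terms have opposite signs in any coordinate. For positive edge weights $d$, put $\|\zeta\|_d^2=\sum_jd_j\zeta_j^2$ and

$$W_i(d)=\mu^3I+\sum_{g\in\mathcal G_i}\frac{(R_ig)(R_ig)^T}{\|g\|_d^2},\qquad W(d)=\operatorname{diag}(W_i(d)). \tag{3.5}$$

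Thus $W=W(d)$ has the form $\sum_{s=1}^Jw_sv_sv_s^T$ with $w_s>0$. The vectors $v_s$ depend only on the matrices $A_i$, they span $\mathbb R^n$, and each is supported in one block. We will use the least-norm formula

$$\|v\|_{W^{-1}}^2=\min\Big\{\sum_s\beta_s^2/w_s:\ v=\sum_s\beta_sv_s\Big\}. \tag{3.6}$$

A conformal decomposition satisfies $\sum_g\beta_g^2\|g\|_d^2\le\|\zeta\|_d^2$, so

$$\|R_i\zeta\|_{W_i^{-1}}\le\|\zeta\|_d\qquad(\zeta\in\Xi_i). \tag{3.7}$$

**Lemma 3.6.** *There is a set $\mathcal W$ of at most $(2+\log_2\kappa)^{N-1}$ matrices (3.5), with weights $\mu^3/C\le w_s\le CL$, that has the following property. For each admissible $H$, some $W\in\mathcal W$ satisfies*

$$\|x\|_{W^{-1}}+\|A^T\lambda\|_W\le C\big(\|p-x\|_{W^{-1}}+\|Hp-A^T\lambda\|_W\big) \tag{3.8}$$

*for all $x\in\ker A$, $\lambda\in\mathbb R^m$ and $p\in\mathbb R^n$.*

*Proof.* Sums over $j$ below run over the children of $i$. Working from the leaves upward, define for each non-root $i$

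$$d_i=\min\Big\{\|R_i\zeta\|_{H_i}^2+\sum_jd_j\zeta_j^2:\ \zeta\in\Xi_i,\ \zeta_i=1\Big\}. \tag{3.9}$$

The problem is feasible, and its quadratic form is positive definite on $\Xi_i$ because $b_i\ne0$. So $d_i>0$.

Let $d^0$ be the weights obtained for $H=I$. Monotonicity and homogeneity give $\mu d^0\le d\le Ld^0$. Let $\mathcal W$ consist of the matrices $W(d')$ with each $d_i'\in\{2^a\mu d_i^0:a=0,\dots,\lceil\log_2\kappa\rceil\}$. One of them lies between $\frac12W(d)$ and $W(d)$. It therefore suffices to prove (3.8) for $W=W(d)$.

Let $\varepsilon$ be the bracket in (3.8). Put $y=A^T\lambda$ and $\eta_j=\langle b_j,\lambda\rangle$, and let $\xi$ correspond to $x$ as in (3.4). By (3.6),

$$p_i-x_i=R_i\alpha^i+q_i,\qquad \alpha^i\in\Xi_i,\quad\|\alpha^i\|_d\le C\varepsilon,\quad\|q_i\|\le\mu^{3/2}\varepsilon .$$

In particular $\|H_iq_i\|_{W_i}\le CL^{3/2}\mu^{3/2}\varepsilon=C\varepsilon$. The vector $\xi^i=\xi_{E(i)}+\alpha^i\in\Xi_i$ has $R_i\xi^i=p_i-q_i$, so $\|H_iR_i\xi^i-y_i\|_{W_i}\le C\varepsilon$. Pairing with $R_i\zeta$ and using (3.7), we obtain

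$$\Big|\langle H_iR_i\xi^i,R_i\zeta\rangle-\eta_i\zeta_i+\sum_j\eta_j\zeta_j\Big|\le C\varepsilon\|\zeta\|_d\qquad(\zeta\in\Xi_i), \tag{3.10}$$

with $\eta_i\zeta_i$ absent at a root.

*Upward pass.* Let $\zeta$ be the minimizer in (3.9). Then $\|\zeta\|_d^2\le2d_i$, and optimality gives

$$\langle H_iR_i\xi^i,R_i\zeta\rangle=d_i\xi_i^i-\sum_jd_j\xi_j^i\zeta_j .$$

Insert this in (3.10) and replace $\xi^i$ by $\xi_{E(i)}$, at a cost of $\|\alpha^i\|_d\|\zeta\|_d$. We get

$$\Big|(d_i\xi_i-\eta_i)-\sum_j(d_j\xi_j-\eta_j)\zeta_j\Big|\le C\varepsilon\sqrt{d_i}.$$

Since $\sqrt{d_j}\,|\zeta_j|\le\sqrt{d_i}$, induction from the leaves gives, for every edge $i$,

$$|d_i\xi_i-\eta_i|\le C\varepsilon\sqrt{d_i}. \tag{3.11}$$

*Downward pass.* Take $\zeta=\xi^i$ in (3.10). Using $H_i\succeq0$, (3.11) and $\|\alpha^i\|_d\le C\varepsilon$, we get $\sum_jd_j(\xi_j^i)^2\le d_i(\xi_i^i)^2+C\varepsilon\|\xi^i\|_d$. Hence

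$$\|\xi^i\|_d^2\le2d_i(\xi_i^i)^2+C\varepsilon\|\xi^i\|_d,$$

where the first term on the right is absent at a root. Induction from the roots, followed by (3.11), gives $\sqrt{d_i}\,|\xi_i|+|\eta_i|/\sqrt{d_i}\le C\varepsilon$ for every edge $i$.

Now $x_i=R_i\xi_{E(i)}$ and (3.7) give $\|x\|_{W^{-1}}\le C\varepsilon$. Also $|\langle y_i,R_ig\rangle|=|\langle\lambda,B_ig\rangle|\le C\varepsilon\|g\|_d$ for $g\in\mathcal G_i$. Finally,

$$\mu^{3/2}\|y\|\le\|Hp-y\|_W+\mu^{3/2}L\|p\|\le\varepsilon+C\|p\|_{W^{-1}}\le C\varepsilon .$$

By (3.5), the last two estimates give $\|y\|_W\le C\varepsilon$. ∎

For $W\in\mathcal W$ put $M=AWA^T$ and $|u|_W^2=\|x\|_{W^{-1}}^2+\|A^T\lambda\|_W^2$. A Douglas–Rachford step is the composition of the maps

$$\mathsf P_W(x,\lambda)=\big((H+W^{-1})^{-1}(W^{-1}x+A^T\lambda),\ \lambda\big),$$

$$\mathsf S_W(x,\lambda)=\big(x-WA^TM^{-1}Ax,\ \lambda-M^{-1}Ax\big).$$

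The matrix $\Pi=WA^TM^{-1}A$ is an orthogonal projector for the inner product defined by $W^{-1}$.

**Lemma 3.7.** *Let $u=(x,\lambda)$ with $Ax=0$, and let $(p,\lambda)=\mathsf P_Wu$. Then*

$$|\mathsf S_W\mathsf P_Wu|_W\le|u|_W\qquad\text{and}\qquad\|Ap\|_{M^{-1}}\le|u|_W .$$

*If (3.8) holds, then $|\mathsf S_W\mathsf P_Wu|_W\le(1-2c_0)|u|_W$, where $c_0\in(0,\frac12)$ depends only on $A_1,\dots,A_N$.*

*Proof.* Put $q=p-x$ and $y=A^T\lambda$, so that $Hp=y-W^{-1}q$. The step replaces $x$ by $x+(I-\Pi)q$ and $Wy$ by $Wy-\Pi q$. Since $\Pi x=0$, $\Pi Wy=Wy$ and $\langle x,y\rangle=0$,

$$|\mathsf S_W\mathsf P_Wu|_W^2=|u|_W^2+\|q\|_{W^{-1}}^2+2\langle W^{-1}x-y,q\rangle=|u|_W^2-\|q\|_{W^{-1}}^2-2\langle p,Hp\rangle .$$

This proves the first claim. It also proves the second, because $\|Ap\|_{M^{-1}}=\|\Pi q\|_{W^{-1}}\le\|q\|_{W^{-1}}$. If (3.8) holds, then $|u|_W\le C\|q\|_{W^{-1}}$, which gives the last claim. ∎

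The map $\mathsf S_W$ takes a matrix-valued dual step, whereas Algorithm 1 has a scalar penalty. We will approximate it using the maps

$$\mathsf D_t(x,\lambda)=(x,\ \lambda-tAx),\qquad \mathsf F_\Theta(x,\lambda)=(x-\Theta A^TAx,\ \lambda),$$

$$\mathsf C_\Lambda(x,\lambda)=\big(x-U_\Lambda(AU_\Lambda)^\dagger Ax,\ \lambda\big).$$

Here $t>0$, and $\Theta\succeq0$ is block diagonal with $\|\Theta\|\le\vartheta_0:=1/(2(N+1)\|A\|^2)$. The matrix $U_\Lambda$ has the columns $v_s$ with $s\in\Lambda$, and $\dagger$ is the pseudoinverse. The map $\mathsf C_\Lambda$ projects the residual $Ax$ onto the orthogonal complement of $\{Av_s:s\in\Lambda\}$. Fix $\vartheta=\vartheta_0/\sum_s\|v_s\|^2$.

**Lemma 3.8.** *Each of $\mathsf P_W$, $\mathsf D_t$ and $\mathsf F_\Theta$ is a limit of single safe iterations, uniformly over admissible $H$. For $\Theta=\vartheta U_\Lambda U_\Lambda^T$ we have $\|\mathsf F_\Theta^k-\mathsf C_\Lambda\|\le Ce^{-k/C}$.*

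*Proof.* An iteration is safe when $\gamma\le1$ and $D_i\succeq(N+1)\rho A_i^TA_i$. In (3.1) make the following choices, which are eventually safe.

- For $\mathsf P_W$, take $D=W^{-1}$, $\gamma=1$ and $\rho\to0$.
- For $\mathsf D_t$, take $\rho=t$, $\gamma=1$ and $D=\tau I$ with $\tau\to\infty$.
- For $\mathsf F_\Theta$, take $D=\rho(\Theta+\rho^{-1}I)^{-1}$, $\gamma=\rho^{-2}$ and $\rho\to\infty$. Then $\rho(H+D)^{-1}\to\Theta$.

The limits follow from $x^+=x-(H+D)^{-1}(Hx-A^T\lambda+\rho A^TAx)$.

For the last claim, the first component of $\mathsf F_\Theta^k(x,\lambda)$ is $x-U_\Lambda\beta^k$, where $\beta^0=0$ and

$$\beta^{k+1}=\beta^k+\vartheta(AU_\Lambda)^T(Ax-AU_\Lambda\beta^k).$$

Since $\vartheta\|AU_\Lambda\|^2<1$, this converges geometrically to $(AU_\Lambda)^\dagger Ax$. There are finitely many sets $\Lambda$, so the rate is uniform. ∎

**Lemma 3.9.** *Let $W\in\mathcal W$ and $0<\delta<1$. There is a product $\tilde{\mathsf S}_W$ of at most $C\delta^{-C}$ maps of the types $\mathsf D_t$, $\mathsf F_\Theta$ and $\mathsf C_\Lambda$, with $t\le C\mu^{-3}$, that takes values in $\ker A\times\mathbb R^m$ and satisfies*

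$$|\tilde{\mathsf S}_W(x,\lambda)-\mathsf S_W(x,\lambda)|_W\le\delta\|Ax\|_{M^{-1}}\qquad\text{for all }(x,\lambda).$$

*Proof.* Let $\Gamma\ge2$. Sort the weights $w_s$ in decreasing order, and cut the list wherever the ratio of two consecutive weights exceeds $\Gamma$. This gives at most $J$ layers. The largest and smallest weights $\overline w_j$ and $\underline w_j$ of layer $j$ satisfy

$$\overline w_j\le\Gamma^J\underline w_j,\qquad \Gamma\,\overline w_{j+1}\le\underline w_j,$$

where $\overline w_{j+1}=0$ for the last layer. Subscripts $j$, $<j$, $\le j$ and $>j$ on $W$, $U$ and $\mathsf C$ restrict the indices $s$ to the corresponding layers.

Let $Q_j$ be the orthogonal projector onto $(\operatorname{range}AU_{\le j})^\perp$, with $Q_0=I$. Put $E_j=Q_{j-1}-Q_j$ and $M_j=E_jAW_jA^TE_j$. We regard $M_j$ as an operator on $\operatorname{range}E_j$. The vectors $E_jAv_s$ of layer $j$ span this space, and only finitely many layerings are possible. Hence $M_j\succeq(\underline w_j/C)I$.

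Set $T=\lceil\Gamma^{J+1}/\vartheta\rceil$ and $t_j=\sqrt\Gamma/(T\underline w_j)$. Then $t_j\overline w_j\le\vartheta$, so $\|t_jW_j\|\le\vartheta_0$, $t_jM_j\preceq I$ and $t_j\le C\mu^{-3}$. Define $\tilde{\mathsf S}_W$ by performing, for $j=1,2,\dots$ in turn, the stage

$$\mathsf C_{\le j}\big(\mathsf C_{<j}\,\mathsf F_{t_jW_j}\,\mathsf D_{t_j}\big)^T,$$

where the superscript $T$ denotes a power.

All increments are linear in $r=Ax$, so we may assume $\|r\|_{M^{-1}}=1$. Put $r_j=E_jr$. Inductively, stage $j$ starts with the residual $r_j+Q_jr$. After $k$ repetitions the residual is $(I-t_jM_j)^kr_j+Q_jr$, and at the end of the stage it is $Q_jr$. After the last stage it is zero.

Let $r_j'$ be the vector $(I-t_jM_j)^kr_j$ at $k=T$, and put $z_j=M_j^{-1}(r_j-r_j')$. Summing over the repetitions, stage $j$ changes the variables by

$$\Delta_j\lambda=-z_j-t_jT\,Q_jr,$$

$$\Delta_jx=-W_jA^Tz_j+U_{<j}(AU_{<j})^\dagger AW_jA^Tz_j-U_{\le j}(AU_{\le j})^\dagger r_j' .$$

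Since $W_{<j}A^Tz_j=0$ and $W_{\le j}A^TQ_jr=0$, the defect $h_j=\Delta_jx-WA^T\Delta_j\lambda$ is

$$h_j=U_{<j}(AU_{<j})^\dagger AW_jA^Tz_j-U_{\le j}(AU_{\le j})^\dagger r_j'+W_{>j}A^T(z_j+t_jT\,Q_jr). \tag{3.12}$$

By the least-norm formula for $M$, we can write $r=\sum_s\beta_sAv_s$ with $\sum_s\beta_s^2/w_s=1$. Splitting this sum into layers gives

$$\|Q_jr\|\le C\,\overline w_{j+1}^{1/2},\qquad \|z_j\|_{M_j}\le\|r_j\|_{M_j^{-1}}\le1+C(\overline w_{j+1}/\underline w_j)^{1/2}\le C .$$

Hence $\|z_j\|\le C\underline w_j^{-1/2}$ and $\|W_jA^Tz_j\|\le C\overline w_j^{1/2}$. The inequality $a(1-t_ja)^{2T}\le1/(t_jT)$ for $0\le a\le1/t_j$ gives $\|r_j'\|\le C(t_jT)^{-1/2}$.

By (3.6), the $W^{-1}$-norms of the three terms in (3.12) are therefore at most

$$C\Big(\frac{\overline w_j}{\underline w_{j-1}}\Big)^{1/2},\qquad\frac{C}{(t_jT\underline w_j)^{1/2}},\qquad C\Big(\frac{\overline w_{j+1}}{\underline w_j}\Big)^{1/2}+Ct_jT\,\overline w_{j+1},$$

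the first term being absent for $j=1$. Since $t_jT\underline w_j=\sqrt\Gamma$, the total defect $h=\sum_jh_j$ satisfies $\|h\|_{W^{-1}}\le C\Gamma^{-1/4}$.

The total increments satisfy $A\Delta x=-r$ and $\Delta x-WA^T\Delta\lambda=h$. Hence

$$\Delta x=-WA^TM^{-1}r+(I-\Pi)h,\qquad WA^T\Delta\lambda=-WA^TM^{-1}r-\Pi h .$$

So the distance from $\mathsf S_W(x,\lambda)$ in the norm $|\cdot|_W$ equals $\|h\|_{W^{-1}}$. Taking $\Gamma=(C/\delta)^4$ completes the proof. ∎

*Proof of Theorem 2.3.* Propositions 3.3 and 3.4 and Lemma 3.5 give (2.1), (2.3) and (2.2). We prove (2.4), first for injective $A_i$.

Let $g=|\mathcal W|$, $\delta=c_0/(2g)$ and $\mathsf T_W=\tilde{\mathsf S}_W\mathsf P_W$. Fix an admissible $H$. By Lemmas 3.7 and 3.9, each $\mathsf T_W$ maps $\ker A\times\mathbb R^m$ into itself, with norm at most $1+\delta$ for $|\cdot|_W$. By Lemma 3.6, at least one of them has norm at most $1-c_0$. Each $|\cdot|_W$ is within a factor $C\kappa$ of the Euclidean norm.

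First apply $\mathsf C_{\{1,\dots,J\}}$, which makes $Ax=0$. Then apply $\mathsf T_W^k$ for each $W\in\mathcal W$, in a fixed order. This sequence of operations is chosen without reference to $H$, and its Euclidean norm is at most

$$C\,(C\kappa^2)^g(1+\delta)^{gk}(1-c_0)^k\le C\,(C\kappa^2)^ge^{-c_0k/2}.$$

The bound is at most $\frac14$ for some $k=O(g\log\kappa)$. Since $g\le(2+\log_2\kappa)^{N-1}$, the sequence consists of $\ell\le(\log\kappa)^C$ maps of the types $\mathsf P,\mathsf D,\mathsf F,\mathsf C$. Each has Euclidean norm at most $C\kappa^{3/2}\le\kappa^2$.

By Lemma 3.8, each map $\mathsf C_\Lambda$ can be replaced by $O(\ell\log\kappa)$ maps $\mathsf F_\Theta$ with error at most $\kappa^{-3\ell}$. This changes the product by at most $\ell(\kappa^2+1)^{\ell-1}\kappa^{-3\ell}\le\frac18$. Next replace each of the resulting maps by one safe iteration, so accurately that the product changes by at most $\frac18$ for all admissible $H$. We obtain at most $(\log\kappa)^C$ safe iterations whose product has norm at most $\frac12$. Repeating them periodically proves (2.4).

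For general $A_i$, write $A_i=\tilde A_iO_i$ with $\tilde A_i$ injective and $O_iO_i^T=I$. This does not change $\omega$. Take the schedule just constructed for the $\tilde A_i$, and set $P_i^k=O_i^T\tilde P_i^kO_i$, which is safe.

In error coordinates, the $i$th subproblem minimizes $\frac12\|x_i\|_{H_i}^2$ plus a function of $O_ix_i$. So the vectors $O_ix_i^k$ and $\lambda^k$ follow (3.1) for the matrices $\tilde A_i$ and the admissible Hessians $\tilde H_i=(O_iH_i^{-1}O_i^T)^{-1}$. Moreover, $\|x_i^k\|_{H_i}=\|O_ix_i^k\|_{\tilde H_i}$ for $k\ge1$, whence $\|x_i^k\|\le\sqrt\kappa\,\|O_ix_i^k\|$. Thus $\lceil\log_2\kappa\rceil$ periods multiply the error by at most $\kappa^{-1/2}\le\frac12$. We take them together as the new period. ∎

## 4 Examples

### 4.1 The LCQP Model

The quadratic programs tested in [1] have Gaussian matrices $A_i\in\mathbb R^{m\times n_0}$ with $n_0\le m\le Nn_0$. Almost surely $\dim V_I=\min\{|I|n_0,m\}$. Then $\nu(I)$ is a concave symmetric function of $|I|$, so it is smallest at singletons among nontrivial partitions. This gives

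$$\omega=\min\{n_0,\ Nn_0-m\}.$$

The two settings $(N,m,n_0)=(3,100,40)$ and $(10,100,60)$ of [1] have $\omega=20$ and $\omega=60$. For these matrices, no predetermined schedule improves on the order $\sqrt\kappa$ of tuned constant parameters.

### 4.2 The Optimal Resource Allocation Problem

With $m$ resources we have $A_i=I_m$ and $\omega=m$. On quadratic costs, one resource therefore admits a polylogarithmic schedule, while two resources need order $\sqrt\kappa$ iterations. The test problem of [1] has one resource but non-quadratic costs, so (2.4) does not cover it.

For $N=m=2$ the lower bound is explicit and holds for every $\kappa>1$. In Lemma 3.1 take $Y_1=I$ and $H_2=H_1(e^{\mathrm i\varphi})$. Then

$$\det\big(H_1(z)+H_2\big)=(L+\mu)^2-\tfrac14(L-\mu)^2(z+e^{\mathrm i\varphi})(z^{-1}+e^{-\mathrm i\varphi}).$$

This vanishes at $z_0=q^2e^{\mathrm i\varphi}$, where $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. By Jensen's formula, the mean of $\log|\mathcal B_p(z_0)|$ over $\varphi$ is $\log\max\{q^2,|p|\}$. Hence every schedule satisfies

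$$\operatorname{err}_k(\mathcal S,\mathcal Q)\ge\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{2k}\qquad\text{for all }k\ge0 .$$

### 4.3 Coupling along a Graph

Let the blocks be the vertices of a connected graph. Each edge carries a scalar, both endpoints hold a copy of it, and the constraint says that the copies agree. Then $\nu(I)$ is the number of edges leaving $I$. So $\omega=1$ for a tree, and $\omega\ge2$ as soon as there is a cycle.

On quadratic costs, a tree thus admits a polylogarithmic schedule, whatever the degrees of its vertices. Adding a single edge raises the complexity to order $\sqrt\kappa$. The dimensions of the blocks alone do not decide which case occurs.

## 5 Conclusion

For every fixed constraint with $\omega\ge2$, the linear rate of [1] can be improved to $1-\Theta(\kappa^{-1/2})$, and no predetermined choice of parameters improves it further. On quadratic costs this is exactly the class of constraints for which the square root is a barrier, since $\omega=1$ allows a polylogarithmic dependence. For $\omega=1$ we have not determined the best power of $\log\kappa$, nor whether the upper bound extends to all strongly convex smooth costs. The lower bounds do not cover rules that adapt the parameters to the iterates.
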